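# Global stability of multiclass fluid networks is undecidable with three stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Gamarnik and Tsitsiklis showed that a linear program decides whether a two-station fluid network is stable under all work-conserving policies. We prove that two is the largest number of stations for which any algorithm can decide this. With three stations the question is undecidable, even if the routes are deterministic and fixed, the arrival rates are fixed, every load is below 3/4, and the mean service times vary along a fixed line segment. On this segment, stability and instability alternate infinitely often. We also construct an unstable three-station network, with loads below one, in which no work-conserving trajectory returns to a nonzero state. These results follow from an exact stability condition for a family of three-station networks. Finally, we characterize stability for any number of stations by an infinite sequence of linear programming tests. For every fixed number $J\ge3$ of stations, the problem is therefore equivalent to the halting problem.

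## 1 Introduction

A multiclass fluid network is called globally stable if it empties under every work-conserving policy. The property is important because fluid stability implies stochastic stability under standard assumptions (Dai [4]). The examples of Lu and Kumar [15] and Rybko and Stolyar [17] show that it can fail even when every station has load below one.

For two stations the question is settled. Bertsimas, Gamarnik and Tsitsiklis [1, Theorem 3] proved that a two-station network is globally stable if and only if both loads are below one and a certain homogeneous linear program has only the zero solution. They also showed that an unstable two-station network with loads below one has a nonzero periodic trajectory. For deterministic routes, Dai and Vande Vate [6] described the two-station stability region explicitly.

For more stations, piecewise linear Lyapunov functions give sufficient conditions (Botvich and Zamyatin [3], Dai and Weiss [7], Down and Meyn [8]). It was conjectured in [1] that a particular linear program is exact for any number of stations. Dai, Hasenbein and Vande Vate [5] refuted this with a three-station example, whose stability region is not monotone in the service times. Their example does not exclude some other exact test for three stations. Zhao, Gurvich and Hasenbein [18] record that no characterization beyond two stations is available, and give sufficient conditions for a restricted class of policies.

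Undecidability is known for several related problems. Gamarnik [9] proved it for constrained random walks and generalized priority policies. Gamarnik and Katz proved it for discrete networks under a given priority policy, with finite buffers and zero service times allowed [10], and for the Skorokhod problem [11]. The last two results concern a prescribed initial state, and the number of stations or the dimension grows with the simulated machine. Here we have only three stations, and we can prescribe neither the policy nor the initial state.

Our results are as follows.

1. In Section 3 we find an exact stability condition for a family of three-station networks. A member of the family is unstable if and only if an associated tiling problem on the integers has a solution.

2. In Section 4 we deduce our main result: global stability is undecidable for a fixed one-parameter family of three-station networks with deterministic routes and loads below 3/4. By [1], the number of stations cannot be reduced. We also show that, with three stations, the stability region need not be semialgebraic, and instability need not be witnessed by a periodic trajectory.

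3. In Section 5 we give a necessary and sufficient condition for any number of stations, in the form of an infinite sequence of tests. This completes the classification: the problem is solvable in polynomial time for $J\le2$, by [1], and is complete for the recursively enumerable sets for each $J\ge3$.

The decomposition of trajectories into phases is inspired by [1], and our Lyapunov function is of the type used in [3, 5, 7, 8]. The encoding of stacks by affine maps is standard (Moore [16]). It has been combined with Hooper's theorem [12] by Blondel, Bournez, Koiran and Tsitsiklis [2] and by Kari [14]. The new ingredient is the construction of Section 3, in which work conservation at one station enforces a linear equation, and work conservation at another enforces a binary choice.

## 2 Notation

A fluid network has $K$ classes and $J$ stations, and $\sigma_j$ is the set of classes at station $j$. Class $k$ has external arrival rate $\alpha_k\ge0$ and mean service time $m_k>0$. The routing matrix $P$ is substochastic, with spectral radius below one. The load of station $j$ is
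$$\rho_j=\sum_{k\in\sigma_j}m_k[(I-P^{\mathsf T})^{-1}\alpha]_k .$$
We write $|\cdot|$ for the $\ell^1$ norm.

A *feasible trajectory* on a time interval consists of queue lengths $Q(t)\ge0$ and nondecreasing cumulative departures $D(t)$ such that, for all $t<t'$ and all stations $j$,
$$Q(t')-Q(t)=\alpha(t'-t)+(P^{\mathsf T}-I)(D(t')-D(t)),\tag{1}$$
$$t'-t-\sum_{k\in\sigma_j}m_k(D_k(t')-D_k(t))\ge0.\tag{2}$$
The left side of (2) is the *idle time* of station $j$ in $[t,t']$. The trajectory is *work-conserving* if the idle time is zero whenever the station is nonempty throughout $[t,t']$. Unless we say "feasible", a trajectory is understood to be work-conserving. As in [1], the network is (globally) *stable* if every trajectory on $[0,\infty)$ reaches $Q=0$ in finite time.

The following facts are immediate from the definitions. Feasible trajectories have a common Lipschitz constant. Work conservation is preserved by time shifts, concatenation, locally uniform limits, and the scaling $Q(t)\mapsto Q(ct)/c$ with $c>0$.

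To construct trajectories we will use the next lemma.

**Lemma 1** *Let $\tau>0$ and $q,q',\Delta\in\mathbb R_+^K$ satisfy $q'=q+\alpha\tau+(P^{\mathsf T}-I)\Delta$. Suppose that every station $j$ satisfies $\sum_{k\in\sigma_j}m_k\Delta_k\le\tau$, with equality unless $q'$ vanishes on $\sigma_j$. Then some trajectory goes from $q$ to $q'$ in time $\tau$.*

**Proof:** Consider the feasible trajectories on $[0,\tau]$ with $Q(0)=q$, $D(0)=0$ and $D(\tau)=\Delta$. They form a compact set, which contains the linear one. Choose one that maximizes $\int_0^\tau|D(t)|\,dt$.

Suppose it is not work-conserving. By subdividing an offending interval, we find a station $j$, a class $k\in\sigma_j$ and an interval $[a,b]$ on which $Q_k>0$ and station $j$ has positive idle time. The hypothesis then gives $q'_k=0$, so $D_k(\tau)>D_k(b)$.

Let $\iota(t)$ be the idle time of station $j$ in $[a,t]$. Replace $D_k$ by $D_k+\eta\iota$ on $[a,b]$, and by $\max\{D_k(t),D_k(b)+\eta\iota(b)\}$ on $[b,\tau]$. For small $\eta>0$ this preserves (2), the value $D_k(\tau)$, and the nonnegativity of $Q_k$ on $[a,b]$. After time $b$, class $k$ is not served until the old and new departures agree, so $Q_k$ stays nonnegative. No other queue is reduced. The integral has increased, a contradiction. □

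## 3 Stability conditions for a family of three-station networks

Fix integers $d,L\ge1$. A *pulse* is a vector $\varphi=(\varphi_0,\dots,\varphi_L)\in[0,1]^{L+1}$ with $\varphi_0=1$ and $\varphi_1>0$. A *tiling* by pulses $\varphi^1,\dots,\varphi^d$ is an array $u_n^r\ge0$, with $n\in\mathbb Z$ and $1\le r\le d$, such that for all $n$,
$$b_n:=\sum_{r=1}^d u_n^r\in\{0,1\},\tag{3}$$
$$\sum_{r=1}^d\sum_{i=0}^L\varphi_i^r u_{n-i}^r=1.\tag{4}$$
In words, at each integer we start either nothing or a convex combination of the pulses, and the superposition must equal one everywhere. For a nonnegative array, (4) alone implies
$$b_n\le1,\qquad\text{and}\qquad b_n=1\ \Rightarrow\ b_{n-1}=0.\tag{5}$$

In this section we build a three-station network that is unstable exactly when a tiling exists.

### 3.1 The network

We begin with constants that depend only on $d$ and $L$. Let
$$S=3L+3,\qquad M=24L+40,\qquad \omega=M-24,\qquad w_i=M-8-24i\quad(0\le i\le L).$$
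The polynomial $W(\zeta)=\sum_i w_i\zeta^i$ satisfies
$$(1-\zeta)W(\zeta)=(24L+32)-24(\zeta+\dots+\zeta^L)-32\zeta^{L+1}.$$
In the closed unit disc the right side vanishes only at $\zeta=1$, and $W(1)>0$. Hence $1/W(\zeta)=\sum_{i\ge0}\gamma_i\zeta^i$ with $\sum_i|\gamma_i|<\infty$. Fix an integer $N\ge M$ such that
$$\frac N{W(1)}-\omega\sum_i|\gamma_i|\ge2d,\tag{6}$$
and set $\kappa=1/(N(L+2))$ and $\lambda=1/(2dM)$.

The stations are $0,1,2$, and station indices are read modulo 3. There are $2d$ routes $(r,\varepsilon)$, where $1\le r\le d$ and $\varepsilon=\pm1$. Each has arrival rate $\lambda$ and its own classes; we omit the route from the name of a class. Route $(r,-)$ is
$$e,\ h_0,\ g_1,\ h_1,\ g_2,\ h_2,\ g_3,\ h_3,\ \dots,\ g_S,\ h_S.$$
Route $(r,+)$ is the same, with three classes $y,x,z$ inserted in this order between $h_2$ and $g_3$. Class $h_s$ is at station $s$, and $g_s$ is at station $s-1$. Classes $e,y,x,z$ are at stations $1,1,0,2$, respectively.

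Let $\Phi_i^r=\sum_{l=i}^L\varphi_l^r$ and $c_r=\kappa(N\Phi_0^r-\omega)$. The mean service times on route $(r,\varepsilon)$ are
$$
\begin{aligned}
&m(e)=1,\qquad m(y)=m(z)=c_r,\qquad m(x)=c_r/4,\\
&m(h_S)=16,\qquad m(h_3)=8-c_r\ \text{ if }\varepsilon=+1,\qquad m(h_s)=8\ \text{ otherwise},\\
&m(g_{3i+1})=8-\kappa\,[\,w_i+\varepsilon(N-\omega)\mathbf 1_{\{i=1\}}\,],\\
&m(g_{3i+2})=8-3\varepsilon\mathbf 1_{\{i=0\}}-\kappa\,[\,\varepsilon N\Phi_i^r-w_i\,],\\
&m(g_{3i+3})=1,
\end{aligned}\tag{7}
$$
for $0\le i\le L$. We call this network $\mathcal N(\varphi)$. Only its service times depend on the pulses, and they do so affinely, with rational coefficients.

We have $0<c_r<1$, and both terms $\kappa[\cdots]$ in (7) are below one in absolute value. Thus all service times are positive. Adding them along a route gives
$$\rho_j<\frac{17L+34}{24L+40}<1,\qquad j=0,1,2.\tag{8}$$

We call the classes $h_s$ and $z$ *marked*. Let $R_k$ be the total service time of the marked classes from $k$ to the end of its route, including $k$ if it is marked. Then
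$$R_e=M,\qquad R_{g_{3i+1}}=w_i,\qquad R_x=\omega.\tag{9}$$

The idea of the construction is the following. The network can avoid emptying only if the stations take turns serving marked classes, while fluid moves along the routes in batches. The only freedom left is to delay a part $u_n^r$ of a batch for one round, in classes $y$ and $x$. The difference between routes $(r,+)$ and $(r,-)$ records the recent delays. The service times of the classes $g_s$ turn this record into idle time, and work conservation then yields (3) and (4).

### 3.2 A piecewise linear Lyapunov function

For $p\in\mathbb Z$ and $k\in\sigma_j$, the *offset* of $k$ at $p$ is $a=(p-j)\bmod 3$. Define
$$v_k^p=R_k-\delta_k(a),\qquad V_p(q)=\sum_k v_k^pq_k,\qquad V=\max\{V_0,V_1,V_2\},$$
with $\delta_k$ given in Table 1. Let $k^+$ be the class that follows $k$, and let $a^+$ be its offset at $p$. Terms involving $k^+$ are zero at the end of a route. The *loss* of $k$ at offset $a$ is
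$$\ell_k(a)=v_k^p-v_{k^+}^p-m_k\mathbf 1_{\{a=0\}}
=m_k\big(\mathbf 1_{\{k\text{ marked}\}}-\mathbf 1_{\{a=0\}}\big)-\delta_k(a)+\delta_{k^+}(a^+).$$
Substitution gives the last column of the table.

**Table 1.**

| class $k$ | $\delta_k(0),\delta_k(1),\delta_k(2)$ | $a^+$ | $\ell_k(0),\ell_k(1),\ell_k(2)$ |
|---|---|---|---|
| $e$ | $0,\ 0,\ 0$ | $a+1$ | $5,\ 12,\ 0$ |
| $h_2$ on $(r,+)$ | $0,\ 6,\ 6$ | $a+1$ | $0,\ 2,\ 1$ |
| $h_S$ | $0,\ 6,\ 12$ | none | $0,\ 10,\ 4$ |
| other $h_s$ | $0,\ 6,\ 12$ | $a$ | $0,\ m_k-6,\ m_k-7$ |
| $g_2$ on $(r,+)$ | $0,\ 0,\ 5$ | $a-1$ | $6-m_k,\ 0,\ 1$ |
| other $g_s$ | $0,\ 0,\ 5$ | $a-1$ | $12-m_k,\ 0,\ 1$ |
| $y$ | $-1,\ 0,\ 0$ | $a+1$ | $1-c_r,\ 0,\ 0$ |
| $x$ | $0,\ 0,\ 0$ | $a+1$ | $c_r/4,\ 5,\ 0$ |
| $z$ | $0,\ c_r/2,\ 5$ | $a$ | $0,\ c_r/2,\ c_r$ |

By (7), every loss not displayed as $0$ is strictly positive. Also $v_k^p\ge16-12>0$, so $V$ is equivalent to $|\cdot|$ on $\mathbb R_+^K$.

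Each $\delta_k$ is nondecreasing in the offset, and classes outside station $p$ have offset 1 or 2 at $p$. Therefore
$$V_p(q)\le V_{p-1}(q)\quad\text{if station }p\text{ is empty in state }q.\tag{10}$$
External arrivals increase $V_p$ at rate $2d\lambda M=1$. Hence, by (1),
$$V_p(Q(t'))-V_p(Q(t))=(\text{idle time of station }p\text{ in }[t,t'])-\sum_k\ell_k(a_k)\big(D_k(t')-D_k(t)\big),\tag{11}$$
where $a_k$ is the offset of $k$ at $p$.

**Proposition 1** *(a) The function $V(Q(t))$ is nonincreasing along every trajectory.*

*(b) Let $Q$ be a trajectory on $\mathbb R$ along which $V$ is a positive constant. Then there are an integer $p$ and times $t_s$, $s\le p+1$, such that the following hold for all $s\le p$:*

- *$t_s$ is the last time in $(-\infty,t_{s+1}]$ at which station $s$ is empty;*
- *$V_s(Q(t_s))=V(Q(t_s))$;*
- *in $[t_s,t_{s+1}]$, station $s$ does not idle, and a class is served only if its loss at its offset at $s$ is zero.*

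We call $[t_s,t_{s+1}]$ *phase $s$*. A phase may have length zero.

**Proof:** (a) Let $t<t'$. Choose $p$ with $V_p(Q(t'))=V(Q(t'))$ and set $t_{p+1}=t'$. For $s=p,p-1,\dots$, let $t_s$ be the last time in $[t,t_{s+1}]$ at which station $s$ is empty. If there is no such time, set $t_s=t$ and stop. In either case station $s$ does not idle in $[t_s,t_{s+1}]$. By (11) and (10),
$$V_s(Q(t_{s+1}))\le V_s(Q(t_s))\le V_{s-1}(Q(t_s)),\tag{12}$$
where the second inequality is omitted at a stopping step.

If the construction stops, these inequalities give $V(Q(t'))\le V(Q(t))$. Otherwise the times $t_s$ converge as $s\to-\infty$, and all three stations are empty at the limit. Then (12) gives $V(Q(t'))=0$.

(b) The total remaining work for station $j$ in the network is a linear function of $Q$. It decreases at rate $1-\rho_j>0$ while that station is nonempty. Since $Q$ is bounded, each station is empty at arbitrarily negative times. We can therefore run the construction of (a) with $t'=0$ and $t=-\infty$, and it never stops.

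The chain of inequalities (12) starts at the constant value of $V$, and no term exceeds that value. All the inequalities are thus equalities. The assertion about losses follows from (11). □

**Proposition 2** *If $\mathcal N(\varphi)$ is not stable, it has a trajectory on $\mathbb R$ along which $V\equiv N$.*

**Proof:** Suppose that, for some $H$, every trajectory with $V(Q(0))=1$ has $V(Q(H))\le1/2$. By scaling, any value $v$ of $V$ is then halved within time $vH$. Every trajectory reaches zero by time $2HV(Q(0))$, contrary to the hypothesis.

Hence for each integer $H\ge1$ there is a trajectory with $V(Q(0))=1$ and $V(Q(2H^2))>1/2$. On some subinterval of length $2H$, the value of $V$ falls by less than $1/(2H)$. Shift this subinterval to $[-H,H]$. By the Arzelà–Ascoli theorem, a subsequence converges to a trajectory on $\mathbb R$ along which $V$ is a constant in $[1/2,1]$. Rescaling completes the proof. □

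### 3.3 Sufficient conditions for stability

We first describe the flows that incur no loss. Given numbers $A_n$ and $u_n^r$, define on each route, for $0\le i\le L+1$,
$$X_{n,i}=\begin{cases}A_{n-i}+u^r_{n-i}-u^r_{n-i+1}&\text{on route }(r,+),\text{ if }i\ge1,\\ A_{n-i}&\text{otherwise.}\end{cases}$$
Consider the schedule in Table 2. The index $i$ ranges over all values for which the class exists, and quantities not listed are zero. We define $\tau_s$ as the total service time that the table assigns to marked classes in phase $s$. This is exactly the work assigned to station $s$ in that phase.

**Table 2.**

| phase | contents at the start | amounts served |
|---|---|---|
| $3n$ | $g_{3i}$: $X_{n,i}$; $\ y$: $u_n^r$; $\ e$: $\lambda(\tau_{3n-2}+\tau_{3n-1})$ | $g_{3i},h_{3i}$: $X_{n,i}$; $\ y$: $u_n^r$; $\ e$: $A_n$ |
| $3n+1$ | $g_{3i+1}$: $X_{n,i}$; $\ x$: $u_n^r$ | $g_{3i+1},h_{3i+1}$: $X_{n,i}$ |
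| $3n+2$ | $g_{3i+2}$: $X_{n,i}$; $\ x$: $u_n^r$; $\ e$: $\lambda\tau_{3n+1}$ | $g_{3i+2},h_{3i+2}$: $X_{n,i}$; $\ y$: $A_n-u_{n+1}^r$; $\ x,z$: $X_{n+1,1}$ |

For every class other than $e$, the table satisfies flow balance identically in $A$ and $u$. Let
$$G_n=\sum_{\text{routes}}\ \sum_{i=0}^Lw_iX_{n,i},\qquad C_n=G_n+\omega b_n.$$
By (9) and Table 1, the state $q$ at the start of phase $3n+1$ satisfies $V_1(q)=\sum_kR_kq_k=C_n$.

Let $I_n$ be $\tau_{3n+1}$ minus the work of station 0 in phase $3n+1$. Let $I'_n$ be $\tau_{3n+2}$ minus the work of station 1 in phase $3n+2$.

**Lemma 2** *The schedule of Table 2 satisfies*
$$I_n=\kappa\big[C_n-Nb_n+(N-\omega)b_{n-1}\big],\tag{13}$$
$$I'_n=\kappa\Big[N\sum_{r=1}^d\sum_{i=0}^L\varphi_i^ru_{n-i}^r-C_n\Big],\tag{14}$$
$$C_n-C_{n-1}=A_n/\lambda-(\tau_{3n-2}+\tau_{3n-1}+\tau_{3n}).\tag{15}$$

**Proof:** The value of $X_{n,i}$ on route $(r,+)$ minus its value on $(r,-)$ is zero for $i=0$, and is $u^r_{n-i}-u^r_{n-i+1}$ for $i\ge1$. Thus (7) gives
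$$I_n=\sum_{\text{routes}}\sum_{i=0}^L\big(8-m(g_{3i+1})\big)X_{n,i}=\kappa\big[G_n+(N-\omega)(b_{n-1}-b_n)\big],$$
which is (13).

In phase $3n+2$, the work on $z$ exceeds the work on $y$ by $c_ru_n^r$. The terms $3\varepsilon$ in (7) cancel between paired routes. Therefore
$$I'_n=\sum_rc_ru_n^r+\kappa N\sum_r\sum_{i=1}^L\Phi_i^r(u_{n-i}^r-u_{n-i+1}^r)-\kappa G_n.$$
Substituting $c_r=\kappa(N\Phi_0^r-\omega)$ and summing by parts gives (14).

For (15), follow $\sum_k R_kq_k$, with the classes $e$ left out, through phases $3n-2$, $3n-1$ and $3n$. The classes $e$ feed in a total of $2dMA_n=A_n/\lambda$. Serving a marked class lowers the sum by the service time used, and all other services leave it unchanged. □

**Proposition 3** *Consider a trajectory on $\mathbb R$ with $V\equiv N$, and its phases. Let $u_n^r$ be the amount of class $y$ on route $(r,+)$ that is served in phase $3n$. Then (3) and (4) hold for all sufficiently negative $n$.*

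**Proof:** All indices below are taken sufficiently negative. By Proposition 1 and Table 1, marked classes are served only at offset 0, and the classes $g_s$ only at offset 1. Classes $e$ and $x$ are served only at offset 2, and class $y$ only at offsets 1 and 2.

Station $s$ is empty at $t_s$ and at $t_{s+3}$. Over the phases $s,s+1,s+2$, each of its classes therefore serves exactly what it receives. Put $A_n=\lambda(t_{3n+1}-t_{3n-2})$, and apply this observation along a route:

- Classes $e,h_0$ serve $A_n$ in phase $3n$. Classes $g_1,h_1$ serve $A_n$ in phase $3n+1$, and $g_2,h_2$ serve $A_n$ in phase $3n+2$.
- Class $y$ receives $A_n$ during phases $3n+1,3n+2,3n+3$. It thus serves $A_n-u_{n+1}^r$ in phase $3n+2$.
- Class $x$ receives $u_n^r+A_n-u_{n+1}^r$ during phases $3n,3n+1,3n+2$. Both $x$ and $z$ serve this amount in phase $3n+2$.
- Each later pair $g_s,h_s$ serves what the class preceding $g_s$ served one phase earlier.

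These are the amounts in Table 2. Since station $s$ does not idle in phase $s$, that phase has length $\tau_s$. The contents in Table 2 follow from the flows, because station $s$ is empty at $t_s$. Consequently $C_n=V_1(Q(t_{3n+1}))=N$, and $I_n$ and $I'_n$ are actual idle times.

In phase $3n+2$ the classes $e$ receive fluid and are not served, so station 1 cannot idle. Thus $I'_n=0$, and (14) gives (4). In particular $b_n\le1$.

In phase $3n+1$ the classes $x$ hold a total of $b_n$ and are not served. If $b_n>0$, station 0 cannot idle, and (13) gives
$$N(1-b_n)+(N-\omega)b_{n-1}=0.$$
Both terms are nonnegative, so $b_n=1$. This proves (3). □

**Theorem 1 (Sufficient condition for stability)** *If the pulses admit no tiling, then $\mathcal N(\varphi)$ is stable.*

**Proof:** Otherwise, Propositions 2 and 3 give an array with entries in $[0,1]$ that satisfies (3) and (4) on a left half-line. Translate it further and further to the right and take a pointwise convergent subsequence. The limit is a tiling. □

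### 3.4 Necessary conditions for stability

**Theorem 2 (Necessary condition for stability)** *If the pulses admit a tiling, then $\mathcal N(\varphi)$ is not stable.*

**Proof:** Let $u$ be a tiling. We first choose the batch sizes $A_n$. By definition,
$$C_n=2d\sum_{i=0}^Lw_iA_{n-i}+E_n,\qquad E_n:=\omega b_n+\sum_{i=1}^Lw_i(b_{n-i}-b_{n-i+1}).$$
Since $\omega>w_1>\dots>w_L>0$, the number $E_n$ is a combination of $b_n,\dots,b_{n-L}$ with nonnegative coefficients of total $\omega$. Hence $0\le E_n\le\omega$. Set
$$A_n=\frac1{2d}\sum_{i\ge0}\gamma_i(N-E_{n-i}).$$
Then $C_n=N$ for every $n$, and $A_n\ge1$ by (6).

As $u_n^r\le1$, all entries of Table 2 are nonnegative, and every $\tau_s$ is at least 8. By (15), $A_n=\lambda(\tau_{3n-2}+\tau_{3n-1}+\tau_{3n})$. So if phase $s$ is given length $\tau_s$, flow balance holds for the classes $e$ as well.

We now check the remaining hypothesis of Lemma 1 in each phase. Station $s$ has exactly $\tau_s$ units of work in phase $s$, so only the other two stations need attention.

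*Phase $3n$.* Stations 1 and 2 are empty at the end. On each route, station 1 has work at most $A_n+1\le2A_n$, which is less than the work on $h_0$. Station 2 has work at most $\tau_{3n}$, because $m(g_{3i})\le m(h_{3i})$.

*Phase $3n+1$.* Station 2 has no work and is empty at the end. If $b_n=1$, then $b_{n-1}=0$ by (5), and $I_n=0$ by (13). If $b_n=0$, then $I_n>0$ and station 0 is empty at the end.

*Phase $3n+2$.* For station 1, (4) and (14) give $I'_n=0$. Station 0 is empty at the end, and its work is at most $\tau_{3n+2}$ because $m(x)\le m(z)$.

Lemma 1 thus realizes every phase. Concatenating the phases $s\ge1$ gives a trajectory on $[0,\infty)$ with $V\ge V_1=N$ at the start of every phase $3n+1$. Since $V$ is nonincreasing, this trajectory never reaches zero. □

The two theorems together give the exact condition.

**Theorem 3** *For any pulses $\varphi^1,\dots,\varphi^d$, the three-station network $\mathcal N(\varphi)$ is stable if and only if (3)–(4) has no nonnegative solution on $\mathbb Z$.*

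## 4 On the power of three stations

We now show that tilings can express arbitrary computations, with $d$ and $L$ fixed.

### 4.1 Tilings and polyhedral relations

Let $\Pi_1,\dots,\Pi_B\subset[0,1]^\nu\times[0,1]^\nu$ be polytopes, each given as the convex hull of a finite list of points. A *chain* is a sequence $(\xi^t)_{t\in\mathbb Z}$ in which every pair $(\xi^t,\xi^{t+1})$ lies in some $\Pi_l$. By translation and compactness, a chain exists as soon as there is such a sequence indexed by $t\ge0$.

Let $L=2\nu+B$. To each listed point $(\xi,\xi')$ of $\Pi_l$ we associate the pulse
$$\Big(1,\ 1-\tfrac{\xi_1}2,\dots,1-\tfrac{\xi_\nu}2,\ \underbrace{1,\dots,1}_{l-1},\ 0,\ \tfrac{\xi'_1}2,\dots,\tfrac{\xi'_\nu}2,\ \underbrace{0,\dots,0}_{B-l}\Big).\tag{16}$$
Its first zero has index $\nu+l$, which we call its *span*.

**Lemma 3** *The pulses (16) admit a tiling if and only if a chain exists. If they admit a periodic tiling, then a periodic chain exists.*

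**Proof:** For any $(\xi,\xi')\in\Pi_l$, the vector (16) is a convex combination of the pulses of $\Pi_l$. Given a chain, start the vector belonging to each pair $(\xi^t,\xi^{t+1})$, and start the next one after its span. The block $(0,\xi^{t+1}/2)$ of one vector then overlaps the block $(1,1-\xi^{t+1}/2)$ of the next. This is a tiling.

Conversely, take a tiling, and call $n$ a *start* if $b_n=1$. By (4), any $L+1$ consecutive integers contain a start. For a start $n$, let $\psi^n=\sum_ru_n^r\varphi^r$. Let $\beta_n^-$ and $\beta_n^+$ be the smallest and largest spans of the pulses with $u_n^r>0$. Then $\psi^n$ is positive at indices below $\beta_n^+$, is less than one at index $\beta_n^-$, and vanishes beyond index $\beta_n^++\nu$.

Let $n'$ be the next start. It contributes 1 to (4) at time $n'$, so $n$ contributes nothing at that time. Hence $n'\ge n+\beta_n^+$, and $n$ contributes nothing after time $n'+\nu$. This holds for every start, so the starts before $n$ contribute nothing after time $n+\nu$.

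At time $n+\beta_n^->n+\nu$, the starts up to $n$ therefore contribute less than one. This forces $n'\le n+\beta_n^-$, and so $\beta_n^-=\beta_n^+=n'-n$. Thus $\psi^n$ has the form (16) for a point $(\xi(n),\xi'(n))$ of a single polytope.

At the times $n'+1,\dots,n'+\nu$ only $n$ and $n'$ contribute, and (4) gives $\xi'(n)=\xi(n')$. The points $\xi(n)$ form a chain, which is periodic if the tiling is. □

### 4.2 A universal one-parameter family

A configuration of a Turing machine consists of an arbitrary state and an arbitrary two-way infinite tape, with a head position. It is *immortal* if the machine never halts when started from it. We use the following result.

**Hooper's theorem [12].** *From a Turing machine one can compute a second one that has an immortal configuration if and only if the first does not halt on the blank tape.*

Consider two stacks, each holding an infinite binary sequence. There are eight operations: push or pop a specified bit on a specified stack. A pop is allowed only if the specified bit is on top. We number the operations $0,\dots,7$. A *program* is a finite set of nonempty words in these letters. It is *immortal* if some infinite concatenation of its words can be executed from some pair of stacks.

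A Turing machine translates into a program as follows. Code states and symbols by binary blocks of a common length. Stack 1 holds the state, followed by the cells to the left of the head. Stack 2 holds the scanned cell and the cells to its right. An instruction that takes state $f$ and symbol $a$ to state $f'$ and symbol $a'$ gives these words.

- If the head moves right: pop $f$ from stack 1 and $a$ from stack 2; push $a'$ and then $f'$ on stack 1.
- If the head moves left, one word for each symbol $a''$: pop $f$ and then $a''$ from stack 1, and $a$ from stack 2; push $a'$ and then $a''$ on stack 2; push $f'$ on stack 1.

An immortal configuration gives an infinite execution. Conversely, given an infinite execution, cut the initial stacks into blocks. The top block of stack 1 codes a state. Any other block that codes no symbol is never popped, and can be replaced by one that does. The result is an immortal configuration. So the program is immortal exactly when the machine has an immortal configuration.

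We represent a stack by a number $\xi\in[0,1]$. Pushing the bit $a$ is the map $\xi\mapsto(\xi+2a)/3$. Popping $a$ is its inverse, defined on $[2a/3,(2a+1)/3]$. To decode a number, pop as long as possible, and append zeros if the process stops. Every binary sequence is the decoding of some number, and decoding commutes with every allowed operation. A sequence has a representative in the Cantor set, on which exactly the same operations are allowed. Thus immortality is unaffected by the passage to real stacks.

For $\theta\in[0,1]$ we now define 19 moves on $[0,1]^5$. The coordinates $\xi_1,\xi_2$ are the stacks, $\xi_3$ holds the program, $\xi_4$ is a timer, and $\xi_5$ is a mode. To *read* a letter $a\in\{0,\dots,8\}$ means to require $\xi_3\in[2a/17,(2a+1)/17]$ and to replace $\xi_3$ by $17\xi_3-2a$. The letter 8 is a separator. The moves are:

1. *Skip $a$*, for $0\le a\le8$: require $\xi_5=0$ and read $a$.
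2. *Begin*: require $\xi_5=0$, read 8, and set $\xi_5=1$.
3. *Execute $a$*, for $0\le a\le7$: require $\xi_5=1$, read $a$, and apply operation $a$ to the stacks.
4. *Reset*: require $\xi_5=1$, read 8, and then set $(\xi_3,\xi_4,\xi_5)=(\theta,0,0)$.

Every move other than the reset also requires $\xi_4\le1-\theta$ and adds $\theta$ to $\xi_4$.

Each move is an affine map whose domain is a box in the first four coordinates, with $\xi_5$ fixed. Its graph is the convex hull of 16 points, possibly repeated, which are affine in $\theta$ with rational coefficients. We take these graphs as $\Pi_1,\dots,\Pi_{19}$.

For a program $\{\pi_1,\dots,\pi_k\}$, form the string
$$a_1a_2\cdots=0^H\,8\,\pi_1\,8\,\pi_2\,8\cdots8\,\pi_k\,8,$$
where the number $H$ of leading zeros is at least the length of the rest of the string. We call $\theta=\sum_i2a_i17^{-i}$ a *code* of the program. It is rational, and $0<\theta\le17^{-H}\le1/(2H)$.

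**Lemma 4** *If $\theta$ is a code of a program, then a chain exists if and only if the program is immortal.*

**Proof:** From $(\xi_3,\xi_4,\xi_5)=(\theta,0,0)$ we can skip to the separator before any chosen word, begin, execute the word, and reset, provided the stacks allow it. This takes at most $2H$ moves, so the timer does not interfere. An immortal program therefore gives an infinite sequence of moves, and hence a chain.

Conversely, a chain has at most $1/\theta$ consecutive moves without a reset, so resets recur forever. The nine reading intervals are disjoint. After a reset, the letters read are thus those of the string, followed by zeros. To reach the next reset, the chain must begin at a separator and execute all letters up to the following separator. Exactly one word of the program is therefore applied to the stacks between consecutive resets, and the program is immortal. □

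We can now prove the main result.

**Theorem 4 (Undecidability for three stations)** *There is a family $\mathcal N_\theta$, $\theta\in[0,1]$, of three-station fluid networks with fixed deterministic routes, fixed rational arrival rates, and positive mean service times $m^0+\theta m^1$, where $m^0,m^1$ are fixed rational vectors, such that:*

*(a) Every load is below $3/4$, for every $\theta$.*

*(b) From a Turing machine one can compute a rational $\theta$ such that $\mathcal N_\theta$ is stable if and only if the machine halts on the blank tape.*

*(c) The set of $\theta$ for which $\mathcal N_\theta$ is stable has infinitely many connected components. In particular, the set of stable service time vectors for these routes and arrival rates is not semialgebraic.*

**Proof:** Let $\mathcal N_\theta=\mathcal N(\varphi)$, where $\varphi$ consists of the pulses (16) of the 19 moves. Here $d=19\cdot16=304$ and $L=29$, independently of $\theta$. The pulses are affine in $\theta$, and hence so are the service times. By (8), every load is below $527/736<3/4$.

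If $\theta$ codes a program, then Theorem 3 and Lemmas 3 and 4 show that $\mathcal N_\theta$ is stable exactly when the program is not immortal. Hooper's theorem gives (b).

For (c), take one program that is immortal and one that is not, and let $H\to\infty$ in their codes. We obtain a sequence of unstable parameters and a sequence of stable parameters, both positive and tending to zero. The stable set therefore has infinitely many components, whereas a semialgebraic set meets a segment in finitely many. □

For two stations, by contrast, the linear program of [1] and the Tarski–Seidenberg theorem show that the stability region is always semialgebraic.

### 4.3 An unstable network without periodic trajectories

The periodic trajectories that witness instability in [1] can also be absent with three stations. As in Kari's aperiodic tile set [13], we use the fact that no positive power of 2 is a power of 3.

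**Theorem 5** *There is a three-station network with rational data, eight deterministic routes, 268 classes and loads below $3/4$ that is not stable, but in which no trajectory visits a nonzero state twice.*

**Proof:** Take $\nu=1$. Let $\Pi_1$ be the graph of $\xi\mapsto2\xi$ on $[1/6,1/2]$, and let $\Pi_2$ be the graph of $\xi\mapsto\xi/3$ on $[1/2,1]$. Every point of $[1/6,1]$ has a successor in that interval, so a chain exists. No chain is periodic. Here $d=L=4$, so the network has $4(32+35)=268$ classes, and its loads are below $3/4$ by (8). It is not stable, by Lemma 3 and Theorem 2.

Suppose a trajectory visits a nonzero state twice. Repeating the segment between the visits gives a periodic trajectory on $\mathbb R$. By Proposition 1(a), $V$ is constant along it. Rescale so that $V\equiv N$, let $T$ be a period, and consider the phases.

Each station is empty at one of the times $t_s,t_{s+1},t_{s+2}$. Since $Q$ is Lipschitz and $|Q|$ is bounded away from zero, there is $\eta>0$ with $t_{s+2}-t_s\ge2\eta$ for all $s$. Infinitely many phases thus have length at least $\eta$. Such a phase starts at a time when its station is empty and then stays nonempty for a duration $\eta$. Modulo $T$ there are only finitely many such times.

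Hence there are $s'<s$, congruent modulo 3, with $t_s-t_{s'}\in T\mathbb Z$. The backward definition of the phases gives $t_{s-i}-t_{s'-i}=t_s-t_{s'}$ for all $i\ge0$. The array of Proposition 3 is then periodic on a left half-line, and extends to a periodic tiling. This contradicts Lemma 3. □

## 5 An exact stability condition for any number of stations

Theorem 4 excludes a test that always terminates. A routine discretization gives one that terminates exactly on the stable networks.

Consider any fluid network, and let $\Lambda=\sum_k1/m_k$. For an integer $H\ge1$, let $F[H]$ be the following system in nonnegative vectors $q^0,\dots,q^{H^2}$ and $\Delta^0,\dots,\Delta^{H^2-1}$:
$$|q^0|=1,\qquad|q^i|\ge\tfrac12,\qquad q^{i+1}=q^i+\frac\alpha H+(P^{\mathsf T}-I)\Delta^i,\qquad\sum_{k\in\sigma_j}m_k\Delta_k^i\le\frac1H,$$
and, for every $i<H^2$ and every station $j$,
$$\sum_{k\in\sigma_j}m_k\Delta_k^i=\frac1H\qquad\text{or}\qquad\sum_{k\in\sigma_j}q_k^i\le\frac\Lambda H.\tag{17}$$
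Feasibility of $F[H]$ is decided by finitely many linear programs, one for each choice of the alternatives in (17).

**Theorem 6 (Exact condition for stability)** *A fluid network with any number of stations is stable if and only if $F[H]$ is infeasible for some $H$.*

**Proof:** Suppose a trajectory has $|Q(0)|=1$ and $|Q|\ge1/2$ on $[0,H]$. Sampling it at the times $i/H$ gives a solution of $F[H]$. Indeed, a station that idles during a step is empty at some time in that step, and its content falls at rate at most $\Lambda$.

If $F[H]$ is infeasible, it follows by scaling that every trajectory halves $|Q(t)|$ within a further time $H|Q(t)|$. It therefore reaches zero by time $2H|Q(0)|$.

Conversely, suppose every $F[H]$ is feasible. Linear interpolation gives feasible trajectories on $[0,H]$. A subsequence converges locally uniformly to a feasible trajectory on $[0,\infty)$ with $|Q|\ge1/2$. Suppose station $j$ is nonempty on a compact interval in the limit. For large $H$, the second alternative in (17) then fails on all steps contained in that interval, so the idle time there is at most $2/H$. The limit is thus work-conserving, and the network is not stable. □

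**Corollary 1** *For networks with rational data and a fixed number $J$ of stations, stability is decidable in polynomial time if $J\le2$. For every $J\ge3$ it is complete for the recursively enumerable sets under many-one reductions.*

**Proof:** For $J=1$ the load condition is exact, and for $J=2$ we use [1, Theorem 3]. Theorem 6 shows that the stable networks are recursively enumerable. Theorem 4(b) gives hardness for $J=3$. For larger $J$, add isolated single-class stations with load $1/2$. □

For two stations, [1, Proposition 2] also bounds the emptying time by the value of a linear program. No such bound extends to three stations.

**Corollary 2** *There is no total computable function $f:\mathbb Q\cap[0,1]\to\mathbb N$ such that, whenever $\mathcal N_\theta$ is stable, all its trajectories with $|Q(0)|=1$ reach zero by time $f(\theta)$.*

**Proof:** Suppose $f$ exists. Search for a finite sequence of consecutive steps, each satisfying the hypotheses of Lemma 1, that starts with $|q|=1$, lasts longer than $f(\theta)$, and ends at a nonzero state. For each number of steps, this amounts to finitely many systems of rational linear inequalities, some of them strict.

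If $\mathcal N_\theta$ is not stable, then a tiling exists, and the proof of Theorem 2 supplies such a sequence after rescaling. If $\mathcal N_\theta$ is stable, there is none, since by Proposition 1(a) a trajectory that reaches zero stays there. Running this search alongside the tests $F[H]$ would decide stability, contrary to Theorem 4. □

## 6 Conclusions

Global stability of fluid networks with $J$ stations is decidable exactly when $J\le2$. With a third station, the two-station theory of [1] loses its finite test, its semialgebraic stability region, its periodic witnesses of instability, and its computable bound on the emptying time.

Our results concern the fluid model. The unstable networks constructed here are critical, in the sense that their nonemptying trajectories stay bounded, and we make no claim about the corresponding stochastic networks. The construction also uses several routes. We do not know whether global stability is decidable for three-station reentrant lines.
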